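# Log-Submodular Point Processes: Probabilistic Inference Is No Harder Than MAP, up to Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study point processes $P(X)\propto\exp(f(X)+h(X))$ on all subsets of a ground set, where $f$ is non-negative and submodular, $h$ is modular, and both are polynomially bounded. We show that approximate inference in these models reduces to approximate MAP with an arbitrarily small loss in the approximation ratio. Take any class of such functions $f$ that is closed under mixtures. Suppose that a MAP algorithm for the class loses a factor $\alpha$ on $f$ and nothing on an arbitrary modular term. Then, for every fixed $\epsilon>0$, calls to it on instances of quasi-polynomial size give an estimate that lies, up to any inverse-polynomial relative error, between the partition functions of $(\alpha-\epsilon)f+h$ and $f+h$. They also give a sampler with the matching variational guarantee. The converse holds too, so the two problems have the same approximation threshold in quasi-polynomial time. The result extends to non-negative constraint satisfaction objectives of bounded arity, for which the reduction is polynomial when the coefficients of $h$ are bounded by a constant. Under that condition, graph-cut processes admit the ratio $0.85-\epsilon$ in polynomial time. Finally, for $h=0$ and any non-negative submodular $f$, we give a sampler with ratio $1/2$ that makes linearly many value queries. Beating $1/2$ takes exponentially many.

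## 1 Introduction

A submodular function can serve as an objective or as a probabilistic model. As an objective it is well understood. Greedy methods, continuous relaxations and semidefinite programs find sets with provably good coverage or diversity, and in many cases their guarantees are optimal. Much less is known about the distribution

$$P_{f,h}(X)=\frac{\exp(f(X)+h(X))}{Z(f,h)},\qquad Z(f,h)=\sum_{X\subseteq V}\exp(f(X)+h(X)),\tag{1}$$

where $f$ is submodular and $h(X)=\sum_{i\in X}h_i$ holds the individual scores of the items. Iyer and Bilmes [12] call these models log-submodular point processes (Log-SPPs). They show that exact normalization needs exponentially many queries, and they observe that the general bounds of Djolonga and Krause [5] leave an error of order $n=|V|$ in $\log Z$.

Inference in (1) is at least as hard as MAP, since the distribution concentrates on its modes when $f$ and $h$ are scaled up. One might expect it to be strictly harder, because it has to account for the number of good sets as well as find one. In this paper we show that, as far as approximation ratios in quasi-polynomial time are concerned, it is not.

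The proof uses closure under mixtures, the property that [12] singles out as an advantage of the processes $P(X)\propto f(X)$. We replace the logarithm of the sum in (1) by the maximum of a random mixture of copies of $f$, plus a modular term that represents the entropy. The mixture belongs to the same class as $f$, so a MAP algorithm for that class applies to it.

## 2 Log-Submodular Point Processes

Let $V=\{1,\dots,n\}$, and identify sets with their indicator vectors. Logarithms are natural. We write $H$ for entropy and $\eta(p)$ for the entropy of a coin with bias $p$. For a distribution $\nu$ on $2^V$, put

$$\Phi_{f,h}(\nu)=\mathbb E_\nu[f+h]+H(\nu)=\log Z(f,h)-\mathrm{KL}(\nu\,\|\,P_{f,h}).\tag{2}$$

An instance consists of $f$, $h$, a bound $B\ge1$ with $0\le f\le B$ and $|h_i|\le B$, and a tolerance $\delta\in(0,1]$. Its *size* is $s=2nB/\delta$. The function $f$ is given by a value oracle or as an explicit sum of terms. We allow exact real arithmetic.

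For $\alpha\in(0,1]$ we consider four kinds of randomized algorithms.

- An **$\alpha$-MAP solver** outputs $X$ with $\mathbb E[f(X)+h(X)]\ge\max(\alpha f+h)-\delta$.
- An **$\alpha$-MAP estimator** outputs, with probability at least $2/3$, a number in $[\max(\alpha f+h)-\delta,\ \max(f+h)+\delta]$.
- An **$\alpha$-sampler** outputs a set whose law $\nu$ has $\Phi_{f,h}(\nu)\ge\log Z(\alpha f,h)-\delta$.
- An **$\alpha$-estimator** outputs, with probability at least $2/3$, a number in $[\log Z(\alpha f,h)-\delta,\ \log Z(f,h)+\delta]$.

In the last two, $\alpha$ changes only the temperature of $f$. It multiplies neither $h$ nor the entropy. For $h=0$ this implies an $\alpha$-approximation of $\log Z$, because $\log Z(\alpha f,0)\ge\alpha\log Z(f,0)$. By (2) and the convexity of $\beta\mapsto\log Z(\beta f,h)$, an $\alpha$-sampler also satisfies

$$\mathrm{KL}(\nu\|P_{f,h})\le(1-\alpha)\,\mathbb E_{P_{f,h}}[f]+\delta.$$

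Some relaxation of this kind is needed. Even for cut functions, it is NP-hard to approximate $Z$ within $e^{cn}$ for some $c>0$ [19].

A class $\mathcal F$ of non-negative set functions is **closed under mixtures** if it has the following property. For $f\in\mathcal F$ on $V$, injections $\pi_j:V\to V'$ and weights $c_j\ge0$, the function $z\mapsto\sum_jc_jf(z\circ\pi_j)$ on $\{0,1\}^{V'}$ is again in $\mathcal F$. Examples are the non-negative submodular functions and their monotone, symmetric, coverage, facility location and graph-cut subclasses.

**Existing Work:** Djolonga, Jegelka and Krause [4] approximate $\log Z$ within $1-1/e$ for sums of monotone $M^\natural$-concave functions under certain matroid constraints. Bian, Buhmann and Krause [2] use double greedy to get half of the best mean-field bound. Li and Risteski [14] use semidefinite rounding to get multiplicative approximations of $\log Z$ for Ising models. Each of these results is tied to one algorithm, and its stated factor applies to the entropy as well.

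General reductions from counting to optimization go back to Stockmeyer [20]; see also [6]. They add random hash constraints, which destroy submodularity. Perturb-and-MAP [8, 9] adds modular noise and preserves submodularity, but it gives bounds that need not be tight. Hazan and Jaakkola [8] also prove an exact formula for $\log Z$ with $n$ alternations of maximum and expectation, and this is our starting point. Liu and Yin [15] use a form of that formula to approximate log-*super*modular partition functions in time $\exp(\tilde O(n^{1/3}))$. Their algorithm depends on the concavity of the Lovász extension, which fails in our setting.

Our scores (3) discretize the logit scores of [15]. We also borrow sampled scenario trees from stochastic programming [22], and the control of overfitting by mutual information from [18, 23]. Lemma 5 is a version of the pinning lemma [16, 17] with an exponential tail. Its coupling, which uses a random order and shared uniform variables, follows [1].

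Our contributions are the following. **1)** For every class of non-negative submodular functions closed under mixtures, we turn an $\alpha$-MAP solver into an $(\alpha-\epsilon)$-sampler and estimator, with quasi-polynomial overhead (Theorem 1). The quasi-polynomial approximation thresholds of MAP and inference therefore coincide (Corollary 1). **2)** We make the overhead polynomial at the cost of an additive error. This error can be absorbed into $\epsilon$ when $f$ has bounded arity and the $|h_i|$ are bounded by a constant (Theorem 2). **3)** We deduce the ratio $0.85-\epsilon$ for graph-cut processes (Corollary 2). **4)** For $h=0$, we show that the optimal ratio for non-negative submodular functions in the value oracle model is exactly $1/2$ (Lemma 2 and Theorem 3).

## 3 Probabilistic Inference

We begin with the lower bounds. We then give the reduction and apply it to particular classes.

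### 3.1 Hardness

**Lemma 1.** *Let $\mathcal F$ be closed under mixtures. An $\alpha$-sampler for $\mathcal F$ gives an $\alpha$-MAP solver, and an $\alpha$-estimator gives an $\alpha$-MAP estimator. Each reduction makes one call, of size $\mathrm{poly}(s)$.*

*Proof.* Call the algorithm on $(\beta f,\beta h)$ with $\beta=(n+1)/\delta$ and tolerance $1$. Every entropy lies in $[0,n]$, and every log-partition function exceeds the corresponding maximum by an amount in $[0,n]$. Dividing the guarantee by $\beta$ proves both claims. $\square$

**Lemma 2.** *Fix $\epsilon\in(0,1/2]$. Every $(1/2+\epsilon)$-estimator or sampler for non-negative submodular functions makes $e^{\Omega(n)}$ value queries, even when $h=0$, $B=n^2$ and $\delta=1$.*

*Proof.* We use the construction of Feige, Mirrokni and Vondrák [7, Section 4]. For fixed $\gamma>0$ and infinitely many $n$, they give a random non-negative submodular $f\le n^2$ with $\max f\ge(1/2-\gamma)n^2$. For some $c=c(\gamma)>0$, an algorithm making at most $e^{cn}$ queries sees only the values of $g(X)=|X|(n-|X|)$, except with probability $o(1)$.

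Take $\gamma=\epsilon/4$. Then $\log Z((1/2+\epsilon)f,0)\ge(1+\epsilon)n^2/4$, whereas $\log Z(g,0)\le n^2/4+n$. An estimator would therefore distinguish $f$ from $g$. For a sampler, count its output as one more query. The expectation of $\Phi_{f,0}(\nu)$ over $f$ is then at most $n^2/4+o(n^2)$, which is too small. $\square$

### 3.2 From MAP to Inference via Mixtures

The reduction uses submodularity only through the following property. For $\kappa\ge1$, call $f\ge0$ **$\kappa$-robust** if for every $Y$ there are weights $w_i(Y)\ge0$ such that

$$\sum_iw_i(Y)\le\kappa f(Y)\quad\text{and}\quad f(X)\ge f(Y)-\sum_{i:X_i\ne Y_i}w_i(Y)\ \text{ for all }X.$$

We say that $f$ has **arity** $\kappa$ if it is a sum of non-negative terms, each depending on at most $\kappa$ coordinates.

**Lemma 3.** *Non-negative submodular functions are $2$-robust. Functions of arity $\kappa$ are $\kappa$-robust.*

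*Proof.* Let $f\ge0$ be submodular. For $A\subseteq Y$ put $g(A)=\min_{A\subseteq A'\subseteq Y}f(A')$. This function is monotone and submodular, with $0\le g\le f$ and $g(Y)=f(Y)$. Add the elements of $Y$ in any order, and let $w_i\ge0$ be the increment of $g$ when $i$ is added. Then $w(Y)\le f(Y)$, and diminishing returns gives

$$f(X\cap Y)\ge g(X\cap Y)\ge g(\emptyset)+w(X\cap Y)=f(Y)-w(Y\setminus X).$$

Apply the same argument to $A\mapsto f(V\setminus A)$ at $V\setminus Y$. This gives weights on $V\setminus Y$, of total at most $f(Y)$, with $f(X\cup Y)\ge f(Y)-w(X\setminus Y)$. Now use $f(X)\ge f(X\cap Y)+f(X\cup Y)-f(Y)$.

For arity $\kappa$, let $w_i(Y)$ be the total value at $Y$ of the terms that involve $i$. $\square$

#### 3.2.1 The Random Mixture

The construction has three integer parameters: a depth $T$, a branching number $N$ and a resolution $K\ge2$. Define *scores*

$$\xi_k=K\Big(\eta\big(\tfrac kK\big)-\eta\big(\tfrac{k-1}K\big)\Big),\qquad k\in[K].\tag{3}$$

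They decrease in $k$, and $|\xi_k|\le K\eta(1/K)\le1+\log K$. If $y\in\{0,1\}^K$ has $j$ ones, then

$$\frac1K\sum_k\xi_ky_k\le\eta(j/K),\quad\text{with equality when }y_1=\dots=y_j=1.\tag{4}$$

1. Draw independent uniform times $\tau_i\in[0,1)$. For $t\in[T]$, let $V_t=\{i:(t-1)/T\le\tau_i<t/T\}$ be the $t$-th *block*.
2. Take the complete $N$-ary tree of depth $T$. Give each node at depth $t\ge1$ an independent uniform *label* in $[K]^{V_t}$.
3. Give each node $v$ at depth $t-1$ a *table* of Boolean variables $z^v(i,k)$, for $i\in V_t$ and $k\in[K]$. These variables form the new ground set.

Let $\lambda$ be a leaf, reached by the path $v_0,\dots,v_T$. The labels on the path form a vector $\omega(\lambda)\in[K]^V$. An assignment $z$ to the tables determines a set $X(\lambda,z)\subseteq V$ by

$$X_i(\lambda,z)=z^{v_{t-1}}\big(i,\omega_i(\lambda)\big),\qquad i\in V_t.$$

Define

$$F(z)=N^{-T}\sum_\lambda f\big(X(\lambda,z)\big),\qquad \ell(z)=N^{-T}\sum_\lambda\sum_i\big(h_i+\xi_{\omega_i(\lambda)}\big)X_i(\lambda,z).\tag{5}$$

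Each leaf reads $n$ distinct variables, so $F$ is a mixture of copies of $f$, and $0\le F\le B$. The function $\ell$ is modular, with coefficients of absolute value at most $B+1+\log K$. There are at most $nKN^T$ variables.

Our sampler runs the MAP solver on $(F,\ell)$ and outputs $X(\lambda,z)$ at a uniformly random leaf $\lambda$.

#### 3.2.2 The Score Is a Lower Bound on the Entropy

The solver sees every label, and it could try to fit its tables to them. The next lemma shows that it cannot earn much score in this way without making the output random. The reason is that a table is small compared with the number of children that share it.

**Lemma 4.** *Let $z$ be any randomized function of the times and labels. Let $\nu$ be the law of $X(\lambda,z)$, where $\lambda$ is an independent uniform leaf. Put $\iota=n(K+1)/N$ and $R=n(1+2\log K)$. Then*

$$\Phi_{f,h}(\nu)\ \ge\ \mathbb E[F(z)+\ell(z)]-T\big(\iota+R\sqrt{2\iota}\big).$$

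*Proof.* Write $X=X(\lambda,z)$ and $\omega=\omega(\lambda)$. By (5), it suffices to prove

$$H(X)\ge\mathbb E\sum_i\xi_{\omega_i}X_i-T\big(\iota+R\sqrt{2\iota}\big).\tag{6}$$

Conditioning does not increase entropy, so we may fix the times.

Fix $t$, and let $D$ consist of $X_{V_1\cup\dots\cup V_{t-1}}$ and the table $z^{v_{t-1}}$. Then $H(D)\le n(K+1)$. Let $\zeta^1,\dots,\zeta^N$ be the labels of the children of $v_{t-1}$. They are independent and uniform. The index $J$ of $v_t$ among these children is uniform and independent of $(D,\zeta^1,\dots,\zeta^N)$. So $\zeta=\zeta^J=\omega_{V_t}$ is uniform and independent of $J$, and

$$I(D;\zeta)\le I(D;\zeta\mid J)=\frac1N\sum_jI(D;\zeta^j)\le\frac1NI(D;\zeta^1,\dots,\zeta^N)\le\iota.\tag{7}$$

The second inequality uses the independence of the $\zeta^j$.

We have $X_{V_t}=\varphi_D(\zeta)$, where $\varphi_D$ is lookup in the table. Let $\zeta'$ be a uniform label independent of $D$, and let $q_D$ be the law of $\varphi_D(\zeta')$ given $D$. This is a product distribution, whose $i$-th bias is the fraction of ones in row $i$ of the table. By data processing and (7), the conditional law of $X_{V_t}$ given $D$ has expected divergence at most $\iota$ from $q_D$. Hence

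$$H(X_{V_t}\mid D)\ge-\mathbb E\log q_D(X_{V_t})-\iota.\tag{8}$$

Now put

$$G(D,\zeta)=\sum_{i\in V_t}\xi_{\zeta_i}\varphi_D(\zeta)_i+\log q_D\big(\varphi_D(\zeta)\big).$$

Since $q_D(\varphi_D(\zeta))\ge K^{-n}$, we have $|G|\le R$. By (4), $\mathbb E\,G(D,\zeta')\le0$. By (7) and Pinsker's inequality, the laws of $(D,\zeta)$ and $(D,\zeta')$ are within $\sqrt{\iota/2}$ in total variation. So $\mathbb E\,G(D,\zeta)\le R\sqrt{2\iota}$. Together with (8), this gives

$$H\big(X_{V_t}\mid X_{V_1\cup\dots\cup V_{t-1}}\big)\ge H(X_{V_t}\mid D)\ge\mathbb E\sum_{i\in V_t}\xi_{\omega_i}X_i-\iota-R\sqrt{2\iota}.$$

Summing over $t$ proves (6). $\square$

#### 3.2.3 A Few Blocks Can Imitate Any Distribution

We next show that the mixture has a good solution. Let $\rho$ be any distribution on $2^V$ with full support. It is used only in the analysis.

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1]$, and independent of the times. In increasing order of $\tau_i$, set

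$$Y_i=\mathbf 1[U_i\le r_i],\qquad X^\circ_i=\mathbf 1[U_i\le p_i].$$

Here $r_i$ is the $\rho$-probability that coordinate $i$ equals $1$, given the values $Y_j$ with $\tau_j<\tau_i$. The number $p_i$ is the same probability given only the values $Y_j$ in earlier blocks. For every choice of times, $Y$ has law $\rho$. Thus $Y$ is independent of the times.

The weights in Lemma 3 depend on $Y$, and a coordinate may carry weight only on a rare event. A bound on the probability that $X_i^\circ\ne Y_i$ is therefore not enough. Part (b) of the next lemma controls disagreements on rare events too.

**Lemma 5.** *For every $i$ the following hold.*

*(a) $\Pr[X^\circ_i\ne Y_i]\le2/\sqrt T$.*

*(b) For every $w:2^V\to[0,w_{\max}]$ and every $\gamma>0$,*

$$\mathbb E\big[w(Y)\mathbf 1[X^\circ_i\ne Y_i]\big]\le\gamma\,\mathbb E\,w(Y)+\sqrt2\,w_{\max}\,e^{-\gamma^2T/8}.$$

*Proof.* For $u\in[0,1]$, let $M(u)$ be the $\rho$-probability of the realized value of $Y_i$, given the realized values $Y_j$ with $j\ne i$ and $\tau_j<u$. This is a function of $Y$ and of $\tau_{-i}=(\tau_j)_{j\neq i}$.

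Write $\tau_i=(t-1)/T+\theta$, where $t$ is uniform on $[T]$ and $\theta$ is uniform on $[0,1/T)$. The variables $t$, $\theta$, $\tau_{-i}$ and $Y$ are independent.

Given $Y$ and the times, $U_i$ is uniform on $(0,r_i]$ if $Y_i=1$, and on $(r_i,1]$ otherwise. The conditional probability of disagreement is $(1-p_i/r_i)_+$ in the first case and $(1-\frac{1-p_i}{1-r_i})_+$ in the second. In both cases it equals

$$\Big(1-\frac{M((t-1)/T)}{M((t-1)/T+\theta)}\Big)_+.$$

List the times $0,\theta,1/T,1/T+\theta,\dots,1$ as $u_0\le\dots\le u_{2T}$, and put

$$Q_m=\frac{M(u_{m-1})}{M(u_m)},\qquad S=\sum_{m=1}^{2T}(1-Q_m)_+^2 .$$

Averaging over $t$ and applying Cauchy–Schwarz gives

$$\Pr[X_i^\circ\ne Y_i\mid Y,\theta,\tau_{-i}]=\frac1T\sum_{t=1}^T(1-Q_{2t-1})_+\le\min\big\{1,\sqrt{S/T}\big\}.\tag{9}$$

We claim that

$$\mathbb E\,e^{S/8}\le\sqrt2.\tag{10}$$

Fix $\theta$ and $\tau_{-i}$, and condition on $Y_i=b$. Reveal the other coordinates of $Y$ in order of time. Consider the values revealed between $u_{m-1}$ and $u_m$, given the earlier ones. By Bayes' rule, $Q_m$ is their probability without the condition $Y_i=b$, divided by their probability with it. So $Q_m$ has conditional mean $1$.

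For every $Q>0$,

$$\sqrt Q\,\exp\big((1-Q)_+^2/8\big)\le\frac{1+Q}2.$$

For $Q\ge1$ this is the inequality of arithmetic and geometric means. For $Q<1$, put $x=\frac{1-Q}{1+Q}\ge\frac{1-Q}2$, and note that $\frac{2\sqrt Q}{1+Q}=\sqrt{1-x^2}\le e^{-x^2/2}$.

Taking conditional expectations one step at a time, we obtain

$$\mathbb E\Big[e^{S/8}\prod_m\sqrt{Q_m}\ \Big|\ Y_i=b\Big]\le1.$$

The product telescopes: $\prod_mQ_m=M(0)/M(1)\ge M(0)=\Pr[Y_i=b]$. Therefore

$$\mathbb E\,e^{S/8}\le\sqrt{\Pr[Y_i=0]}+\sqrt{\Pr[Y_i=1]}\le\sqrt2,$$

which is (10).

By Jensen's inequality, $\mathbb ES\le4\log2<4$, and (9) gives (a). For (b), bound (9) by $\gamma$ when $S\le\gamma^2T$ and by $1$ otherwise. By (10), the second case has probability at most $\sqrt2e^{-\gamma^2T/8}$. $\square$

**Lemma 6.** *For every $\rho$ with full support and every $\alpha\in(0,1]$,*

$$\mathbb E\max_z\big(\alpha F(z)+\ell(z)\big)\ \ge\ \alpha\,\mathbb Ef(X^\circ)+\mathbb E_\rho h+H(\rho)-\frac{n(2B+1+\log K)}K.$$

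*Proof.* Refine each entry $k$ of each label to an independent uniform number in $((k-1)/K,k/K]$. Along any fixed path, this gives independent uniform variables $U_1,\dots,U_n$, with $\omega_i=\lceil KU_i\rceil$.

For $i\in V_t$, the number $p_i$ depends only on the times and on the refined labels of $v_1,\dots,v_{t-1}$. It is therefore the same for all paths through $v_{t-1}$. So we may define

$$z^{v_{t-1}}(i,k)=\mathbf 1[k\le K\bar p_i],\qquad \bar p_i=\lfloor Kp_i\rfloor/K.$$

At each leaf this gives $X_i=\mathbf 1[U_i\le\bar p_i]$. Given the times, $U_i$ is independent of $p_i$. Hence $\Pr[X_i\ne X_i^\circ]\le1/K$ and $\mathbb EX_i^\circ=\mathbb Ep_i=\mathbb EY_i$. It follows that

$$\mathbb Ef(X)\ge\mathbb Ef(X^\circ)-nB/K,\qquad\mathbb Eh(X)\ge\mathbb E_\rho h-nB/K.$$

The equality case of (4) gives

$$\mathbb E[\xi_{\omega_i}X_i]=\mathbb E\,\eta(\bar p_i)\ge\mathbb E\,\eta(p_i)-\eta(1/K).$$

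Finally, for fixed times, subadditivity and the chain rule give

$$\sum_i\mathbb E\,\eta(p_i)=\sum_t\sum_{i\in V_t}H\big(Y_i\mid Y_{V_1\cup\dots\cup V_{t-1}}\big)\ge H(\rho).$$

Add these bounds and average over the leaves. $\square$

#### 3.2.4 The Reduction

**Theorem 1.** *Let $\mathcal F$ be a class of $\kappa$-robust functions that is closed under mixtures. In particular, it may be any such class of non-negative submodular functions, with $\kappa=2$. Let $0<\epsilon<\alpha\le1$ and*

$$T=\big\lceil8\kappa^2\epsilon^{-2}\log(8\kappa s)\big\rceil.$$

*(i) One call to an $\alpha$-MAP solver for $\mathcal F$ gives an $(\alpha-\epsilon)$-sampler.*

*(ii) $\mathrm{poly}(s)$ calls to an $\alpha$-MAP solver, or to an $\alpha$-MAP estimator, give an $(\alpha-\epsilon)$-estimator.*

*The size of each call, the cost of each evaluation of its objective, and the remaining running time are $(sT)^{O(T)}$. For fixed $\kappa$ and $\epsilon$, this is $s^{O(\log s)}$.*

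*Proof.* Choose $K=\mathrm{poly}(s)$ so that the error in Lemma 6 is at most $\delta/8$. Then choose $N=\mathrm{poly}(s,T)$ so that the error in Lemma 4 is at most $\delta/8$. The bounds on size and time follow.

Take $\rho=P_{(\alpha-\epsilon)f,h}$. Apply Lemma 5(b) to each robustness weight $w_i$, with $\gamma=\epsilon/\kappa$ and $w_{\max}=\kappa B$. This gives

$$\mathbb Ef(X^\circ)\ge(1-\epsilon)\mathbb E_\rho f-\sqrt2\,n\kappa B\,e^{-\gamma^2T/8}\ge(1-\epsilon)\mathbb E_\rho f-\delta/8.$$

Since $f\ge0$ and $\alpha(1-\epsilon)\ge\alpha-\epsilon$, Lemma 6 and (2) give

$$\mathbb E\max(\alpha F+\ell)\ge\log Z\big((\alpha-\epsilon)f,h\big)-\delta/4.\tag{11}$$

Lemma 4, applied to an exact maximizer, and (2) give

$$\mathbb E\max(F+\ell)\le\log Z(f,h)+\delta/8.\tag{12}$$

We have $F\in\mathcal F$, so we can run the solver on $(F,\ell)$ with tolerance $\delta/8$. By (11), its output $z$ satisfies

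$$\mathbb E[F(z)+\ell(z)]\ge\log Z\big((\alpha-\epsilon)f,h\big)-3\delta/8.\tag{13}$$

Lemma 4 now proves (i).

For (ii), note that $|F+\ell|$ and $|\alpha F+\ell|$ are at most $B+n(B+1+\log K)$. By Hoeffding's inequality, the average of $F(z)+\ell(z)$ over $\mathrm{poly}(s)$ independent runs is within $\delta/2$ of its mean with probability at least $2/3$. By (12) and (13), it is then in the required interval.

With a MAP estimator, average its answers on independent trees instead. Use tolerance $\delta/8$, and take medians of repeated calls so that all answers are valid with probability at least $9/10$. The average then lies between the sample means of $\max(\alpha F+\ell)-\delta/8$ and $\max(F+\ell)+\delta/8$. With probability at least $9/10$, both sample means are within $\delta/2$ of their expectations. Now apply (11) and (12). $\square$

**Corollary 1.** *For a class as in Theorem 1, with $\kappa$ fixed, MAP solvers and samplers have the same supremum of ratios attainable in time $\exp(\mathrm{polylog}\,s)$. So do MAP estimators and estimators. Both statements also hold with the number of value queries in place of time.*

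*Proof.* Combine Lemma 1 and Theorem 1. Quasi-polynomial bounds are closed under composition. $\square$

The depth in Theorem 1 grows with $s$ because of rare events. A constant depth suffices if we can afford an error proportional to the total sensitivity

$$\Delta(f)=\sum_i\max_X|f(X\cup i)-f(X\setminus i)|.$$

**Theorem 2.** *Let $\mathcal F$ be closed under mixtures, and suppose that it has an $\alpha$-MAP solver running in time $\mathrm{poly}(s)$. Fix $\epsilon\in(0,\alpha)$.*

*(i) There are a sampler and an estimator, running in time $\mathrm{poly}(s)$, that meet the definitions for ratio $\alpha$ with $\log Z(\alpha f,h)$ replaced by $\log Z(\alpha f,h)-\epsilon\Delta(f)$.*

*(ii) Fix also $\kappa$ and $h_0$. On instances where $f$ has arity $\kappa$ and all $|h_i|\le h_0$, there are an $(\alpha-\epsilon)$-sampler and an $(\alpha-\epsilon)$-estimator running in time $\mathrm{poly}(s)$.*

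*Proof.* For (i), repeat the proof of Theorem 1 with $T=\lceil4/\epsilon^2\rceil$ and $\rho=P_{\alpha f,h}$. Lemma 5(a) gives $\mathbb Ef(X^\circ)\ge\mathbb E_\rho f-\epsilon\Delta(f)$, and the rest is unchanged.

For (ii), write $f=\sum_cf_c$, and let $\bar f$ be the mean of $f$ under the product distribution $P_{0,h}$. Then

$$\Delta(f)\le\kappa\sum_c\max f_c\le C\bar f,\qquad C=\kappa(1+e^{h_0})^\kappa.$$

The convex function $\beta\mapsto\log Z(\beta f,h)$ has slope $\bar f$ at $0$. So

$$\log Z(\alpha f,h)-\epsilon\bar f\ge\log Z\big((\alpha-\epsilon)f,h\big).$$

Apply (i) with $\epsilon/C$ in place of $\epsilon$. $\square$

### 3.3 Subclasses of Log-SPPs

#### 3.3.1 Graph Cut Functions

Let $f(X)$ be the total weight of the edges leaving $X$, in a graph with non-negative weights. Then $P_{f,h}$ is an antiferromagnetic Ising model. Up to an additive constant, the generalized graph-cut and redundancy objectives of [12] have the form $f+h$.

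**Corollary 2.** *Fix $\epsilon\in(0,0.85)$. Weighted cut functions on arbitrary graphs have a $(0.85-\epsilon)$-sampler and estimator running in time $s^{O(\log s)}$. The time is $\mathrm{poly}(s)$ when the $|h_i|$ are bounded by a constant.*

*Proof.* We use the rounding of Raghavendra and Tan [17]. Its input is a family of unit vectors $e_0,e_1,\dots,e_n$ with $\langle e_0\pm e_i,e_0\pm e_j\rangle\ge0$ for all $i,j$ and all signs. Its output satisfies

$$\mathbb EX_i=\frac{1+\langle e_0,e_i\rangle}2,\qquad\Pr[X_i\ne X_j]\ge0.85\cdot\frac{1-\langle e_i,e_j\rangle}2.$$

Solve the semidefinite relaxation of $\max(0.85f+h)$ over such vectors to additive accuracy $\delta$, and round. This is a polynomial-time $0.85$-MAP solver. Cut functions have arity $2$ and are closed under mixtures, so Theorems 1 and 2 apply. $\square$

The scaling in Lemma 1 preserves $h=0$. So even with $h=0$, an estimator with ratio above $16/17$ would solve an NP-hard problem [10]. Under the Unique Games Conjecture, the same holds above $0.879$ [13].

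#### 3.3.2 Monotone Functions

Sviridenko, Vondrák and Ward [21] treat a non-negative monotone submodular $f$, a modular $h$ of arbitrary sign, and a matroid. In time polynomial in $n$ and $1/\gamma$, they find with high probability a base $X$ such that

$$f(X)+h(X)\ge(1-1/e)f(Y)+h(Y)-O(\gamma B)$$

for every base $Y$. Add $n$ dummy elements, use the uniform matroid of rank $n$, and repeat, keeping the best answer. With $\gamma$ of order $\delta/B$, this is a $(1-1/e)$-MAP solver. Theorem 1 then gives the ratio $1-1/e-\epsilon$ in quasi-polynomial time for every monotone Log-SPP with $f\ge0$. This includes facility location, coverage, and sums of increasing concave functions of non-negative modular functions.

#### 3.3.3 Non-Monotone Functions without a Modular Term

The mixture (5) has a modular term even when $h=0$. The $1/2$-approximation of Buchbinder, Feldman, Naor and Schwartz [3] does not preserve such a term, so it cannot be used as a black box. We can, however, build entropy into its choices. The hybrid sets $O_i$ in the proof below come from their analysis.

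For real $a,b$ and $p,x\in[0,1]$, define

$$\Gamma(p,x)=\tfrac14\big(pa+(1-p)b\big)+\eta(p)-\tfrac12\big(x(1-p)a+(1-x)pb\big)-\eta(x).$$

Its minimum over $x$ is the concave function

$$\psi_{a,b}(p)=\tfrac14\big(pa+(1-p)b\big)+\eta(p)-\log\big(e^{(1-p)a/2}+e^{pb/2}\big).$$

**Lemma 7.** *If $a+b\ge0$, then $\max_p\psi_{a,b}(p)\ge0$.*

*Proof.* The entropies cancel when $p=x$ or $p=1-x$, and

$$\Gamma(x,x)=\tfrac14(2x-1)\big(xa-(1-x)b\big),$$

$$\Gamma(1-x,x)=\tfrac14(2x-1)\big((2-x)b-(1+x)a\big).$$

Hence

$$3\,\Gamma(x,x)+\Gamma(1-x,x)=\tfrac14(2x-1)^2(a+b)\ge0.$$

So $\min_x\max_p\Gamma\ge0$. The function $\Gamma$ is continuous, concave in $p$ and convex in $x$, and the minimax theorem finishes the proof. $\square$

**Theorem 3.** *For $h=0$, non-negative submodular functions have a polynomial-time $1/2$-sampler that makes at most $2n+2$ value queries. They also have a $1/2$-estimator running in time $\mathrm{poly}(s)$.*

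*Proof.* Start with $A_0=\emptyset$ and $C_0=V$. At step $i$, compute

$$a=f(A_{i-1}\cup i)-f(A_{i-1}),\qquad b=f(C_{i-1}\setminus i)-f(C_{i-1}).$$

Submodularity gives $a+b\ge0$. By Lemma 7, a one-dimensional concave search finds $p_i$ with $\psi_{a,b}(p_i)\ge-\delta/n$. With probability $p_i$ add $i$ to $A$, and otherwise remove $i$ from $C$. Output $X=A_n=C_n$, and call its law $\nu$. By the chain rule, $H(\nu)=\sum_i\mathbb E\,\eta(p_i)$.

Let $O$ have law $\rho=P_{f/2,0}$, independently of the algorithm, and put $x_i=\Pr[i\in O]$. Define $O_i=(O\cup A_i)\cap C_i$, so that $O_0=O$ and $O_n=X$.

Condition on the first $i-1$ choices of the algorithm. The expected increase of $f(A)+f(C)$ at step $i$ is $p_ia+(1-p_i)b$. By submodularity, $f(O_{i-1})-f(O_i)$ is at most $a$ if $i\in O$ and $i$ is removed. It is at most $b$ if $i\notin O$ and $i$ is added, and it is zero otherwise. Its expectation is therefore at most $x_i(1-p_i)a+(1-x_i)p_ib$.

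Sum the inequalities $\Gamma(p_i,x_i)\ge-\delta/n$ and take expectations:

$$\tfrac14\big(2\,\mathbb Ef(X)-f(\emptyset)-f(V)\big)+H(\nu)\ge\tfrac12\big(\mathbb Ef(O)-\mathbb Ef(X)\big)+\sum_i\eta(x_i)-\delta.$$

Since $f\ge0$ and $\sum_i\eta(x_i)\ge H(\rho)$, this gives

$$\Phi_{f,0}(\nu)\ge\tfrac12\mathbb E_\rho f+H(\rho)-\delta=\log Z(f/2,0)-\delta.$$

The quantity $f(X)+\sum_i\eta(p_i)$ lies in $[0,B+n]$ and has mean $\Phi_{f,0}(\nu)\le\log Z(f,0)$. Averaging it over $\mathrm{poly}(s)$ runs with tolerance $\delta/2$ gives the estimator. $\square$

By Lemma 2, the ratio $1/2$ is optimal.

### 3.4 Sampling among Many Good Sets

In summarization, one often wants many different good answers. Our guarantee has a consequence of this kind that makes no reference to temperature.

**Corollary 3.** *Suppose that an $\alpha$-sampler is available for $(\beta f,0)$ for every $\beta\ge0$. Let $v\ge0$ be given, and suppose that $L\ge1$ sets have $f(X)\ge v$. With $\mathrm{poly}(s)$ calls of size $\mathrm{poly}(s)$, and without knowing $L$, one can find with probability at least $2/3$ a mixture $\nu$ of two of these samplers such that*

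$$\mathbb E_\nu f\ge\alpha v-\delta,\qquad H(\nu)\ge\log L-\delta.$$

*Proof.* Let $\nu_\beta$ be the output law for $(\beta f,0)$ with tolerance $\delta/4$, and let $m_\beta=\mathbb E_{\nu_\beta}f$. Then

$$H(\nu_\beta)\ge\log L-\delta/4-\beta(m_\beta-\alpha v).\tag{14}$$

At $\beta^*=4n/\delta$, this forces $m_{\beta^*}\ge\alpha v-\delta/4$. Take a grid from $0$ to $\beta^*$ with spacing at most $\delta/(4B)$, and estimate each $m_\beta$ within $\delta/4$ by sampling. The estimate at $\beta^*$ is at least $\alpha v-\delta/2$.

If the estimate at $0$ also reaches $\alpha v-\delta/2$, return $\nu_0$, which satisfies both claims by (14). Otherwise, two adjacent grid points $\beta<\beta'$ have estimates on opposite sides of this value. Mix their laws so that the estimated mean equals it. The true mean $m$ then lies in $[\alpha v-\delta,\alpha v]$. By the concavity of entropy and (14),

$$H(\nu)\ge\log L-\delta/4-\beta(m-\alpha v)-(\beta'-\beta)B\ge\log L-\delta/2.\qquad\square$$

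## 4 Discussion

For non-negative submodular classes closed under mixtures, with arbitrary modular terms, MAP and probabilistic inference have the same approximation threshold in quasi-polynomial time. This holds even for classes where the threshold is unknown. Any better MAP solver for such a class gives a better sampler and a better estimate of the partition function, with no new analysis of entropy.

The results have three limitations. First, we do not obtain a polynomial reduction for all submodular functions. Lemma 5(b) needs logarithmic depth, and we do not know whether another construction avoids this. Second, the running times depend on the numerical bound $B$. Third, the reduction does not cover hard constraints on $X$. A matroid constraint at every leaf does not in general give a matroid on the tables, so the constrained models of [12] would need a further idea.
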